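# The Price of Sequential Deadlines in Mean Reversion Trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two time limits for one round trip in a mean-reverting diffusion with affine drift and fixed transaction costs. The first is a single deadline $S$ for both trades. The second, studied by Kitapbayev and Leung, is an entry window followed by an exit window of fixed length. We allow the two windows a total length $(1+\delta)S$, where $0<\delta\le1$, choose them optimally, and ask by what factor the single-deadline profit can still be larger. If the windows are chosen knowing only the law of the initial price, the worst factor over all models and laws is exactly $\lceil1/\delta\rceil$. For a known initial price it has order $1/\delta$ as $\delta\to0$. For a stationary initial price it lies between $\ln(1+1/\delta)$ and $\lceil\log_2(1+1/\delta)\rceil$. For undiscounted Ornstein–Uhlenbeck models started at the mean, with a fixed horizon and reversion speed, it has order $\delta^{-1/2}$. With no fees, no discounting and a known initial price, it is at most 21 even when $\delta=0$. All our examples have discount rate zero.

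**JEL Classification:** C41, G11

**MSC2010:** Primary 60G40, 91G80. Secondary 60J60.

**Keywords:** spread trading, optimal double stopping, sequential deadlines, transaction costs, lower bounds

## 1. Introduction

A trade on a mean-reverting spread needs time twice: the spread must first move away from its mean, and then come back. Trading rules limit this time in different ways. In the study of Gatev et al. (2006), all positions are closed at the end of a common trading period. In the rule of Elliott et al. (2005), a position is held for a fixed time after it is opened.

Kitapbayev and Leung (2017) optimized one round trip under a single deadline and without fees. Kitapbayev and Leung (2018) included fees and the right not to trade by passing to *sequential deadlines*: the trader enters by time $T$ and then has $T'$ units of time to exit. They note that this makes tractable a problem left open under a single deadline.

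In this paper, we ask how much of the single-deadline profit can be recovered with sequential deadlines, however well they are chosen and used. Let $S$ be the single deadline. Sequential deadlines with $T+T'=S$ are more restrictive, while $T=T'=S$ is less restrictive but takes twice as long. We therefore allow $T+T'\le(1+\delta)S$. The *loss factor* is the single-deadline value divided by the best sequential value. The following results hold for each of the long-short, short-long and chooser strategies.

| Initial price | Models | Worst loss factor | Theorem |
|---|---|---|---|
| Any law; windows chosen before the price is seen | All | Exactly $\lceil1/\delta\rceil$ | 3.2 |
| Known | All | Order $1/\delta$ as $\delta\to0$ | 4.2 |
| The long-run mean | Undiscounted Ornstein–Uhlenbeck (OU), fixed horizon and speed | Order $\delta^{-1/2}$ | 4.3 |
| Known | No fees, no discounting | At most 21, even for $\delta=0$ | 4.4 |
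| Stationary | All | Between $\ln(1+1/\delta)$ and $\lceil\log_2(1+1/\delta)\rceil$ | 5.1 |

Thus, without extra time, sequential deadlines guarantee no positive fraction of the profit, even in the OU model. For arbitrary initial laws, any extension short of doubling the time can lose almost half.

Our lower bounds come from designing the volatility so that many entry dates contribute equally to the profit, while each needs a different exit window. To our knowledge, these are the first quantitative comparisons of the two formulations. The examples rely on rare trades that barely cover the fee. Theorem 4.4 shows that, for a known initial price and no discounting, a large loss factor is possible only when the expected profit is small relative to the fee.

Among recent works, Ha and Jeon (2026) analyze the free boundaries for repeated trading with fees under one deadline. Several of our tools come from elsewhere. Giving extra resources to the restricted decision maker goes back to Sleator and Tarjan (1985). Grouping dates into blocks is familiar from discounted stopping problems (Babaioff et al., 2009), and equalizing the blocks imitates the equal-revenue examples of auction theory (see Hartline and Roughgarden, 2009). Ekström and Hobson (2011) and Hobson and Klimmek (2011) construct diffusions from prescribed perpetual stopping values by convex duality, and Lemma 3.1 is in that spirit. Lemma 4.1 is an elementary case of the double-sum method of Pickands (1969). The use of log-concavity in Theorem 4.4 parallels monotone hazard rate arguments in pricing (Dhangwatnotai et al., 2015).

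## 2. Problem overview

The price follows
$$dX_t=\mu(\theta-X_t)\,dt+\sigma(X_t)\,dB_t \tag{2.1}$$
on an open interval $\mathcal I\ni\theta$, which it does not leave. Here $\mu>0$, and $\sigma$ is positive, locally Lipschitz and of linear growth. A *model* consists of these dynamics, a discount rate $r\ge0$ and a fee $c\ge0$ per trade.

With an exit window of length $s$, the rewards for entering at the price $x$ are
$$G^1(s,x)=\Big(\sup_{\zeta\le s}\mathsf E_x[e^{-r\zeta}(X_\zeta-c)]-x-c\Big)^+,$$
$$G^2(s,x)=\Big(x-c-\inf_{\zeta\le s}\mathsf E_x[e^{-r\zeta}(X_\zeta+c)]\Big)^+,$$
and $G^0=G^1\vee G^2$. They correspond to the long-short, short-long and chooser strategies, and they are nondecreasing in $s$. Throughout, $\zeta$ and $\tau$ denote stopping times. For $i\in\{0,1,2\}$, the sequential and single-deadline values are
$$V^i(T,T',x)=\sup_{\tau\le T}\mathsf E_x[e^{-r\tau}G^i(T',X_\tau)],\qquad U^i(S,x)=\sup_{\tau\le S}\mathsf E_x[e^{-r\tau}G^i(S-\tau,X_\tau)]. \tag{2.2}$$
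The first is $V^{i,E}(0,x)$ in Kitapbayev and Leung (2018). We use only its definition.

For an initial law $\nu$ with finite mean, we write $\nu$ in place of $x$ for the integral against $\nu$. Set
$$W^i(\delta,\nu)=\sup_{T+T'\le(1+\delta)S}V^i(T,T',\nu),\qquad \Lambda^i(\delta,\nu)=\frac{U^i(S,\nu)}{W^i(\delta,\nu)}, \tag{2.3}$$
with $0/0=0$. The windows may thus depend on the model and on $\nu$, while the trading rule may also use the observed prices. A known initial price is a point mass.

By scaling time we take $S=1$ in all proofs. The examples have $r=0$ and $c>0$. For them we use the state variable $Y=(\theta-X)/(2c)$ and measure profits in units of $2c$. After renaming the volatility and the Brownian motion,
$$dY_t=-\mu Y_t\,dt+\sigma(Y_t)\,dB_t,\qquad G^1(s,y)=\Big(\sup_{\zeta\le s}\mathsf E_y\int_0^\zeta\mu Y_t\,dt-1\Big)^+,$$
and $G^2$ is obtained by changing the sign of the integrand. Put
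$$\phi(s)=1-e^{-\mu s},\qquad g(s,y)=(\phi(s)y-1)^+.$$
Since $e^{\mu t}Y_t$ is a martingale and $\zeta=s$ is admissible,
$$g(s,y)\le G^1(s,y)\le\Big(\mu\int_0^s\mathsf E_yY_t^+\,dt-1\Big)^+. \tag{2.4}$$

## 3. Arbitrary initial law

We first build a volatility for which the worth of an exit window is a prescribed increasing function of its length. We then arrange that the trading opportunity, if it comes at all, arrives at a date determined by the initial price.

### 3.1. Exit problem

Let $\Pi:[0,2]\to(0,\infty)$ be smooth with $\Pi'>0$. Let $\psi_0$ be smooth on $[0,1]$, with $\psi_0(0)=0$ and $\psi_0',\psi_0''>0$ on $(0,1]$. Neither function depends on $\mu$. Put $K=e^{3\mu}$.

For large $\mu$, extend $\psi_0$ to a smooth function $\psi$ on $[0,\infty)$ such that $\psi''>0$ on $(0,\infty)$, $\psi''(y)=y\psi'(y)$ for $y\ge3$, and
$$\psi'(1+e^{-\mu s})=K/\Pi(s),\qquad 0\le s\le2. \tag{3.1}$$
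This is possible because (3.1) prescribes a function with positive derivative on $[1+e^{-2\mu},2]$, and $K/\Pi(2)>\psi_0'(1)$. Define
$$\sigma^2(y)=2\mu y\,\psi'(y)/\psi''(y),\qquad y>0. \tag{3.2}$$
Then $\sigma$ is constant on $[3,\infty)$, and $\psi$ is a scale function of $Y$ on $(0,\infty)$. The corresponding speed measure is
$$m(dy)=\frac{2\,dy}{\sigma^2(y)\psi'(y)}=\frac1{\mu y}\,d\Big(-\frac1{\psi'(y)}\Big). \tag{3.3}$$
Let $\bar\psi$ be the convex function that vanishes on $(-\infty,0]$, equals $\psi$ on $[0,2]$, and follows the tangent of $\psi$ at $2$ thereafter.

**Lemma 3.1.**

(a) *For $s\in[0,2]$ and all $y$, we have $g(s,y)\le\Pi(s)\bar\psi(y)/K$.*

(b) *Fix $0\le s'<s\le2$ and let $b=1+e^{-\mu s'}$. Then $\liminf_{\mu\to\infty}Kg(s,b)/\psi(b)\ge\Pi(s')$.*

(c) *We have $\int_1^\infty\bar\psi\,dm\le3/\mu$.*

*Proof.* (a) We have $g(s,y)\le(y-1-e^{-\mu s})^+$. Convexity and (3.1) give $\bar\psi(y)\ge(K/\Pi(s))(y-1-e^{-\mu s})^+$.

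(b) We have $g(s,b)\ge e^{-\mu s'}-2e^{-\mu s}$ and $\psi(b)\le\psi_0(1)+Ke^{-\mu s'}/\Pi(s')$, where $Ke^{-\mu s'}\to\infty$.

(c) Integration by parts gives $\int_1^2\psi\,d(-1/\psi')\le\psi(1)/\psi'(1)+1\le2$. On $[2,\infty)$ we have $\bar\psi(y)\le\psi'(2)y$, so by (3.3) this range contributes at most $1/\mu$. ∎

### 3.2. Entry problem

Take $\psi_0(y)=y^2$ and extend $\sigma$ evenly. Then $\sigma$ is bounded and Lipschitz, and $\sigma^2(y)=2\mu y^2$ on $[-1,1]$. It vanishes at $0$, which we will correct at the end. The process never changes sign, so $G^0=G^1=g$ on $y>0$ by (2.4).

Let $\rho_b$ be the hitting time of $b$. The positive local martingale $\psi(Y)$ tends to zero, so
$$\mathsf P_y(\rho_b<\infty)=\psi(y)/\psi(b),\qquad 0<y\le b.$$

Fix $t_0,\varepsilon>0$ with $t_0+2\varepsilon<1$, and start at $y=e^{-2\mu t_0}$. Before $\rho_1$, the process $\ln Y$ is a Brownian motion with drift $-2\mu$ and variance rate $2\mu$. Conditioning on $\rho_1<\infty$ reverses the drift. The conditional law of $\rho_1$ therefore has mean $t_0$ and variance $t_0/(2\mu)$.

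For $1\le b\le2$, the Green function of $(0,b)$ with respect to $m$, started at $1$, is at most $\psi(1\wedge\cdot)$. Since $\psi(1)=1$, the Markov property and Lemma 3.1(c) give
$$\mathsf E_1[\rho_b\mid\rho_b<\infty]=\mathsf E_1\int_0^{\rho_b}\psi(Y_t)\,dt\le\int_0^1\frac{z^4\,dz}{2\mu z^3}+\int_1^2\psi\,dm\le\frac4\mu .$$
Hence, started at $y$ and conditioned to be finite, $\rho_b$ tends to $t_0$ in probability as $\mu\to\infty$, uniformly in $b\in[1,2]$.

Let the single-deadline trader enter at $b=1+e^{-\mu(1-t_0-2\varepsilon)}$ if this level is reached by time $t_0+\varepsilon$. By Lemma 3.1(b), for $i=0,1$,
$$U^i(1,y)\ge\frac{y^2}K\big(\Pi(1-t_0-2\varepsilon)-o(1)\big). \tag{3.4}$$
The sequential trader earns nothing by entering before $\rho_1$. By Lemma 3.1(a) and the supermartingale property of $\psi(Y)$,
$$V^i(T,T',y)\le\frac{\Pi(T')}K\,\mathsf P_y(\rho_1\le T)\le\frac{y^2}K\big(\Pi(T')1_{\{T\ge t_0-\varepsilon\}}+o(1)\big), \tag{3.5}$$
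uniformly in $T,T'\in[0,2]$. These two estimates lead to the main result.

**Theorem 3.2.** *Let $0<\delta\le1$ and $i\in\{0,1,2\}$. For every model and every initial law with finite mean,*
$$U^i(S,\nu)\le\lceil1/\delta\rceil\,W^i(\delta,\nu).$$
*The constant is best possible. For any given $S,c>0$, it is approached by models on $\mathbb R$ with $r=0$, large $\mu$ and smooth, positive, bounded volatility, together with initial laws having $\lceil1/\delta\rceil$ atoms.*

*Proof.* Let $n=\lceil1/\delta\rceil$. On the event $(j-1)/n\le\tau\le j/n$, the remaining time is at most $1-(j-1)/n$. As $G^i$ is nonnegative and nondecreasing in $s$,
$$U^i(1,x)\le\sum_{j=1}^nV^i\Big(\frac jn,\,1-\frac{j-1}n,\,x\Big). \tag{3.6}$$
Each pair of windows has total length $1+1/n\le1+\delta$. Integrating against $\nu$ proves the inequality.

For sharpness take $i\in\{0,1\}$; the case $i=2$ follows by reflection. Since $(n-1)\delta<1$, for small $\varepsilon$ the dates
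$$t_j=\varepsilon+(j-1)(\delta+4\varepsilon),\qquad j=1,\dots,n,$$
satisfy $t_n+2\varepsilon<1$. The intervals $J_j=[1-t_j-2\varepsilon,\ 1-t_j+\delta+\varepsilon]$ are disjoint subsets of $[0,2]$ and move left as $j$ increases. We can therefore choose $\Pi$ so that
$$\varepsilon^j\le\Pi\le(1+\varepsilon)\varepsilon^j\quad\text{on }J_j.$$
Let $\nu$ give the point $y_j=e^{-2\mu t_j}$ the mass $K/(M\varepsilon^jy_j^2)$, where $M$ is the normalizing constant. By (3.4),
$$M\,U^i(1,\nu)\ge n-o(1)\qquad(\mu\to\infty).$$

Now let $T+T'\le1+\delta$, and let $l$ be the largest index with $T\ge t_l-\varepsilon$. Then $T'\le\max J_l$, so $\Pi(T')\le(1+\varepsilon)\varepsilon^l$. By (3.5), uniformly in the windows,
$$M\,V^i(T,T',\nu)\le(1+\varepsilon)\sum_{j\le l}\varepsilon^{l-j}+o(1)\le\frac{1+\varepsilon}{1-\varepsilon}+o(1).$$
Taking $\varepsilon$ small and then $\mu$ large brings $\Lambda^i$ arbitrarily close to $n$.

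Finally, fix these parameters and replace $\sigma$ by the smooth positive function $(\sigma^2+\eta^2)^{1/2}$. Since $\sigma$ is Lipschitz, the inequalities of Doob and Gronwall show that the new solution satisfies $\mathsf E\sup_{t\le2}|Y^\eta_t-Y_t|=O(\eta)$, uniformly in the starting point. The rewards therefore change by $O(\eta)$ uniformly. The unperturbed rewards $g(s,y)$ and $g(s,|y|)$ are 1-Lipschitz in $y$, so $U^i$ and $W^i$ also change by $O(\eta)$. As $W^i>0$, the loss factor converges when $\eta\downarrow0$. ∎

**Remark 3.3.** By (3.6), picking one of the $n$ pairs of windows uniformly at random secures the fraction $1/n$ at every initial price, with no knowledge of the model. Averaging over the law $\nu$ above shows that no random choice made independently of the initial price has a better guarantee over all models, even if it may depend on the model.

## 4. Known initial price

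We now let the windows depend on the initial price. The examples in this section start at the long-run mean and have even volatility. Hence $U^1=U^2\le U^0$ and $V^1=V^2\le V^0$, so it suffices to bound values from below for $i=1$ and from above for $i=0$.

The letters $k,C$ denote positive constants that do not depend on $\varepsilon,\delta,T,T'$, and $\asymp$ denotes two-sided bounds with such constants. For a standard normal variable $N$ with density $\varphi$, we use that $\mathsf E(N-u)^+\le\varphi(u)/u^2$ for $u>0$, with asymptotic equality as $u\to\infty$.

We begin with a bound on the reward. If $\sigma\le\bar\sigma$, then
$$G^0(s,y)\le(\phi(s)|y|-1+\omega)^+\quad\text{for }s\le2,\qquad\text{where }\omega=e^{4\mu}\phi(2)^2\bar\sigma^2. \tag{4.1}$$
Indeed, for $t\le2$ the variable $\xi=e^{\mu t}Y_t$ has mean $y$ and variance at most $2e^{4\mu}\bar\sigma^2$, and $2\mathsf E\xi^+\le\mathsf E\xi+(\mathsf E\xi^2)^{1/2}$. With $p=\phi(s)y$, this gives
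$$\mu\int_0^s\mathsf E_yY_t^+\,dt\le\tfrac12\big(p+\sqrt{p^2+4\omega}\big).$$
The right side is increasing and 1-Lipschitz in $p$, and it equals $1$ at $p=1-\omega$. Now (4.1) follows from (2.4) and the same argument for $-Y$.

**Lemma 4.1.** *Fix $\lambda\ge0$ and $a,A>0$. Let $dZ_t=-\lambda Z_t\,dt+\sqrt\varepsilon\,dB_t$ with $Z_0=0$, and write $\operatorname{Var}Z_t=\varepsilon v(t)$. For all small $\varepsilon$ and every closed interval $J\subset(0,1]$,*
$$\mathsf P\big(Z_t\ge(a+A\varepsilon)\sqrt{v(t)}\text{ for some }t\in J\big)\ge k|J|\,\varepsilon^{-1/2}e^{-a^2/(2\varepsilon)}.$$

*Proof.* Put $\xi_t=Z_t/\sqrt{\varepsilon v(t)}$, $u=(a+A\varepsilon)/\sqrt\varepsilon$ and $p=\mathsf P(N\ge u)$. Then $p\ge k\sqrt\varepsilon\,e^{-a^2/(2\varepsilon)}$.

For $s<t\le1$, the correlation $\kappa\ge0$ of $\xi_s$ and $\xi_t$ satisfies
$$\kappa^2=\int_0^se^{2\lambda z}dz\Big/\int_0^te^{2\lambda z}dz\le s/t,$$
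so $\kappa\le1-(t-s)/2$. Since $e^{z^2/2}\mathsf P(N\ge z)$ is decreasing,
$$\mathsf P(\xi_s\ge u,\ \xi_t\ge u)\le\mathsf P\big(N\ge u\sqrt{2/(1+\kappa)}\big)\le p\,e^{-u^2(t-s)/8}.$$
Choose at least $|J|u^2/16$ points of $J$ with spacing $16/u^2$. As $\sum_{l\ge1}e^{-2l}<1/2$, Bonferroni's inequality bounds the probability from below by $|J|u^2p/32$. ∎

### 4.1. General volatility

The next result shows that knowing the initial price does not improve the order of the bound in Theorem 3.2.

**Theorem 4.2.** *There are $k,\delta_0>0$ with the following property. For all $S,c>0$ and $0<\delta\le\delta_0$, there is a model on $\mathbb R$ with $r=0$ and smooth volatility, bounded above and away from zero, such that*
$$\Lambda^i(\delta,\theta)\ge k/\delta,\qquad i=0,1,2.$$

The construction turns the break-even price into a square-root boundary for a Brownian motion. Such a boundary is equally hard to exceed at all dates.

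*Proof.* Fix a smooth odd function $f$ with $f'>0$, affine on $[1,\infty)$, such that
$$f(z)\le\frac1{1-z^2}\ \text{ on }[0,1),\qquad\text{with equality on }[\tfrac12,\tfrac34].$$
Let $\beta=(f+f''/2)/f'$ and $\mu=\varepsilon=\delta$, and define
$$dZ_t=-\varepsilon\beta(Z_t)\,dt+\sqrt\varepsilon\,dB_t,\qquad Z_0=0,\qquad Y=f(Z)/\varepsilon.$$
Itô's formula gives $dY_t=-\mu Y_t\,dt+\varepsilon^{-1/2}f'(Z_t)\,dB_t$. This is a model of the required kind. Since $\phi(2)\le2\varepsilon$, we have $\omega\le C\varepsilon$ in (4.1).

Let $\mathsf Q$ be the law under which $Z/\sqrt\varepsilon$ is a Brownian motion. By Girsanov's theorem and Itô's formula, the density of $\mathsf P$ with respect to $\mathsf Q$ up to time $t\le2$ is
$$\exp\Big(-\int_0^{Z_t}\beta(z)\,dz+\frac\varepsilon2\int_0^t(\beta'-\beta^2)(Z_s)\,ds\Big).$$
Here $\beta'$ is bounded and $\int_0^z\beta$ is bounded below. The density is thus at most $C$, and it is at least $k$ on paths with $|Z|\le2$.

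*Single deadline.* Enter at the first $t\in[\frac14,\frac12]$ with $Z_t\ge(1+3\varepsilon)\sqrt t$, if there is one. For small $\varepsilon$, at that time
$$f(Z_t)\ge\frac1{1-t-3\varepsilon/2}\qquad\text{and}\qquad\frac{\phi(1-t)}\varepsilon\ge1-t-\frac\varepsilon2.$$
So $g(1-t,Y_t)\ge\varepsilon$. Apply Lemma 4.1 under $\mathsf Q$ and discard the event $\sup_{t\le1}|Z_t|>2$, which has $\mathsf Q$-probability at most $2e^{-2/\varepsilon}$. This gives
$$U^1(1,0)\ge k\,\varepsilon^{1/2}e^{-1/(2\varepsilon)}. \tag{4.2}$$

*Sequential deadlines.* Let $T+T'\le1+\varepsilon$, with $\varepsilon$ so small that $\omega\le1/2$. We may assume $T,T'>0$, since otherwise the value is zero by (4.1). Define $\gamma$ by $T'f(\gamma)=1-\omega$. Then $\gamma\ge f^{-1}(1/4)$, and (4.1) gives
$$G^0(T',Y_t)\le C(|Z_t|-\gamma)^+.$$
If $\gamma<1$, the bound on $f$ yields $T'\ge(1-\omega)(1-\gamma^2)$, and so $T\le\gamma^2+\omega+\varepsilon$. The last inequality is trivial if $\gamma\ge1$. In both cases $\gamma^2/T\ge1-C\varepsilon$. Since $(|Z|-\gamma)^+$ is a $\mathsf Q$-submartingale,
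$$V^0(T,T',0)\le C\,\mathsf E^{\mathsf Q}(|Z_T|-\gamma)^+\le C\varepsilon^{3/2}e^{-\gamma^2/(2\varepsilon T)}\le C\varepsilon^{3/2}e^{-1/(2\varepsilon)}.$$
Comparison with (4.2) completes the proof. ∎

### 4.2. Ornstein–Uhlenbeck model

A constant volatility already produces an unbounded loss, though at a slower rate.

**Theorem 4.3.** *Consider the OU model with $r=0$, started at $\theta$. For $i=0,1,2$ and $0<\delta\le1$, with constants depending only on $\mu S$,*
$$\Lambda^i(0,\theta)\asymp1+\frac c{\sigma\sqrt S}\quad(\sigma,c>0),\qquad\qquad\sup_{\sigma,c>0}\Lambda^i(\delta,\theta)\asymp\delta^{-1/2}.$$

*Proof.* After normalization, $Y$ has variance rate $\varepsilon=\sigma^2S/(4c^2)$, and $\omega\le C\varepsilon$ in (4.1). Put
$$v(t)=\frac{1-e^{-2\mu t}}{2\mu},\qquad R(T,T')=\frac1{2\phi(T')^2v(T)},\qquad R_\delta=\min_{T+T'\le1+\delta}R(T,T').$$
The function $\ln R(t,1-t)$ has a positive second derivative on $(0,1)$ and tends to infinity at both ends. Let $t_*$ be its minimizer. Then $R(t,1-t)-R_0$ is at least $k(t-t_*)^2$ on $(0,1)$, and at most $C(t-t_*)^2$ near $t_*$. Moreover,
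$$k\delta\le R_0-R_\delta\le C\delta. \tag{4.3}$$
For the left inequality, use the pair $(t_*,1-t_*+\delta)$. For the right one, divide a minimizing pair by $1+\delta$. These pairs stay in a compact subset of $(0,2]^2$, on which $R$ is Lipschitz.

We claim that there is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $0\le\delta\le1$,
$$U^i(1,0)\asymp\varepsilon\,e^{-R_0/\varepsilon},\qquad W^i(\delta,0)\asymp\varepsilon^{3/2}e^{-R_\delta/\varepsilon}. \tag{4.4}$$

*Lower bounds.* For $W^i$, take a minimizing pair and $\tau=T$. The reward is at least $(\phi(T')Y_T-1)^+$, and $\phi(T')Y_T$ is centered normal with variance $\varepsilon/(2R_\delta)$. This gives the bound.

For $U^i$, apply Lemma 4.1 with $a=\sqrt{2R_0}$ and $J=[t_*,t_*+\sqrt\varepsilon]$. If the constant $A$ is large enough, then at the first crossing time $t\in J$,
$$\phi(1-t)Y_t\ge\frac{a+A\varepsilon}{\sqrt{2R(t,1-t)}}\ge1+\varepsilon.$$
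Entering there earns at least $\varepsilon$, and this happens with probability at least $ke^{-R_0/\varepsilon}$.

*Upper bounds.* Let $\alpha=1-\omega\ge1/2$. Let $h$ be smooth and nonincreasing on $[0,T]$, with $0<h\le1$ on $[0,T)$. The process $h(t)Y_t$ has nonpositive drift where it is positive. By Tanaka's formula, for $\tau\le T$ the expectation $\mathsf E(h(\tau)Y_\tau-\alpha)^+$ is at most half the expected local time of this process at $\alpha$ up to time $T$. Using its Gaussian density and symmetry, we get
$$\mathsf E(h(\tau)|Y_\tau|-\alpha)^+\le\sqrt\varepsilon\int_0^Tv(t)^{-1/2}\exp\Big(-\frac{\alpha^2}{2\varepsilon h(t)^2v(t)}\Big)dt. \tag{4.5}$$

For $U^0$, take $T=1$ and $h(t)=\phi(1-t)$. By the quadratic lower bound on $R$, the integral is at most $C\sqrt\varepsilon\,e^{-\alpha^2R_0/\varepsilon}$.

For $V^0$, take $h\equiv\phi(T')$ and substitute $z=1/v(t)-1/v(T)$. Then $1/(2h^2v(t))\ge R_\delta+z/2$, and $v^{-1/2}dt=(v^{3/2}/v')|dz|\le C|dz|$. So the integral is at most $C\varepsilon\,e^{-\alpha^2R_\delta/\varepsilon}$.

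Since $\alpha^2=1-O(\varepsilon)$, these bounds and (4.1) prove (4.4). Consequently,
$$\Lambda^i\asymp\varepsilon^{-1/2}e^{-(R_0-R_\delta)/\varepsilon},\qquad\varepsilon\le\varepsilon_0.$$
For $\delta>0$, (4.3) shows that this is at most $C\delta^{-1/2}$, and that it is at least $k\delta^{-1/2}$ when $\varepsilon=\varepsilon_0\delta$.

For $\varepsilon\ge\varepsilon_0$ we have $U^0\le\mu\int_0^1\mathsf E|Y_t|\,dt\le C\sqrt\varepsilon$, while $W^1\ge\mathsf E(N\sqrt{\varepsilon/(2R_0)}-1)^+\ge k\sqrt\varepsilon$. So $\Lambda^i\le C$ in this range. As $\Lambda^i(0,\theta)\ge1$, both assertions follow. ∎

### 4.3. The role of transaction costs

The unbounded losses in this section cannot occur without a fee. We have not optimized the constant below.

**Theorem 4.4.** *In every model with $r=0$, for every $x\in\mathcal I$ and $i=0,1,2$,*
$$U^i(S,x)\le21\big(W^i(0,x)+2c\big).$$

We use the following theorem of Yamazato (1990). For a regular one-dimensional diffusion, the hitting time of one point from another, conditioned to be finite, is distributed as the sum of two independent variables. One is a finite or infinite sum of independent exponential variables, and the law of the other is a mixture of exponential laws.

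The distribution function of such a mixture is concave on $[0,\infty)$, hence log-concave on $\mathbb R$. Log-concavity is preserved by convolution with exponential densities (Prékopa, 1973) and by pointwise limits. So the distribution function of the hitting time is log-concave.

*Proof.* The fee lowers every value by at most $2c$, so we may take $c=0$. We write $Y=\theta-X$.

For the chooser, the purchase and the sale can be optimized separately, as observed by Kitapbayev and Leung (2017). Hence
$$U^0(1,y)\le G^1(1,y)+G^2(1,y)\le2V^0(0,1,y).$$
By reflection it remains to treat $i=1$, and we drop the superscript. By the strong Markov property,
$$U(s,y)=\sup_{\tau\le\zeta\le s}\mathsf E_y\int_\tau^\zeta\mu Y_t\,dt.$$
Let $\rho$ be the hitting time of $0$. Since $\mathsf E_yY_{t\wedge\rho}=ye^{-\mu t}$, splitting the integral at $\rho$ gives
$$U(s,y)\le\phi(s)y^++\mathsf E_y[U(s-\rho,0);\ \rho<s]. \tag{4.6}$$

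Fix $\Delta\in(0,\frac12]$, and put $D=V(\Delta,\Delta,0)$ and $p=\sup_{t\le\Delta}\mathsf E_0Y_t^+$. Then $U(\Delta,0)\le D$ and $\phi(\Delta)p\le D$. Splitting at $\rho$ also gives $\mathsf E_yY_\Delta^+\le y^++p$, so $\mathsf E_0Y_{j\Delta}^+\le jp$. Cut the holding period at the multiples of $\Delta$ and apply (4.6) to each piece:
$$U(n\Delta,0)\le\sum_{j=0}^{n-1}\mathsf E_0U(\Delta,Y_{j\Delta})\le D\sum_{j=0}^{n-1}(j+1).$$
For $y=0$, the choice $\Delta=1/2$ and $n=2$ proves the theorem.

For $y\ne0$, let $F(t)=\mathsf P_y(\rho\le t)$. The last bound and (4.6) yield
$$U(1,y)\le V(0,1,y)+D\sum_{j\ge0}(j+1)F(1-j\Delta).$$
The function $F$ is continuous with $F(0)=0<F(1)$, so we can choose $\Delta$ with $F(1-2\Delta)=F(1)/4$. Log-concavity then gives $F(1-j\Delta)\le2^{-j}F(1)$ for $j\ge2$. The sum is therefore at most $(1+2+2)F(1)=20F(1-2\Delta)$.

Finally, by waiting until $\rho$ the sequential trader obtains $V(1-\Delta,\Delta,y)\ge F(1-2\Delta)D$. Hence $U(1,y)\le21\,W(0,y)$. ∎

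## 5. Stationary initial law

If the spread is in equilibrium, an opportunity that occurs at a late date is equally likely to occur at an early one. This reduces the loss to a logarithm, and we show that the logarithm is needed.

**Theorem 5.1.** *Let $0<\delta\le1$ and $i\in\{0,1,2\}$. Taking the supremum over all models that have a stationary law $\pi$ with finite mean,*
$$\ln(1+1/\delta)\le\sup\Lambda^i(\delta,\pi)\le\lceil\log_2(1+1/\delta)\rceil.$$
*For the lower bound, models on a half-line with $r=0$, any given $c>0$ and smooth bounded volatility suffice.*

*Proof. Upper bound.* Let $n=\lceil\log_2(1+1/\delta)\rceil$ and $t_j=\min\{(2^j-1)\delta,1\}$, so that $t_n=1$. For $0\le j<n$, the Markov property at $t_j$ and stationarity give
$$\mathsf E_\pi[e^{-r\tau}G^i(1-\tau,X_\tau);\ t_j\le\tau\le t_{j+1}]\le V^i(t_{j+1}-t_j,\,1-t_j,\,\pi).$$
These windows have total length $1+t_{j+1}-2t_j\le1+\delta$. Summing over $j$ proves the upper bound.

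*The example.* By reflection, take $i\in\{0,1\}$. Fix $d>\delta$ and use Section 3.1 with
$$\psi_0(y)=\int_0^ye^{z^2/2}dz,\qquad\Pi(s)=\frac1{1+d-s}\ \text{ on }[0,1+\delta].$$
Take $\mu$ large, and in particular $4/\mu\le d-\delta$. On $[0,1]$ we have $\sigma^2=2\mu$.

For small $\eta>0$, extend $\sigma$ smoothly and positively to $(-\eta,\infty)$, with $\sigma(y)=y+\eta$ near $-\eta$. The endpoint is inaccessible. The speed measure $m$ is finite and has a Gaussian tail, so there is a stationary law $\pi=qm$ for a constant $q>0$. By (3.3), Lemma 3.1(c) and the bound $\psi\le\psi'$ on $[0,1]$,
$$\int y^+\,d\pi=\frac q\mu,\qquad\int\bar\psi\,d\pi\le\frac{4q}\mu. \tag{5.1}$$

Let $\ell$ be half the local time of $Y$ at $0$. Tanaka's formula, applied to $Y^+$ and to $Y^-\le\eta$, gives
$$\mathsf E_\pi\ell_t=qt,\qquad\sup_y\mathsf E_y\ell_1\le(1+\mu)\eta. \tag{5.2}$$
Since $\psi'(0)=1$, the process $\bar\psi(Y)-\ell$ is a supermartingale, and it is a martingale while $Y\le2$.

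*Sequential deadlines.* Let $4\mu\eta\le1$. As $Y^-\le\eta$, we have $G^2(s,\cdot)=0$ for $s\le2$. By (2.4) and Lemma 3.1(a),
$$G^0(s,y)=G^1(s,y)\le g(s,y)+2\mu\eta\,1_{\{y\ge1/2\}}\le\big(\Pi(s)/K+4\mu\eta\big)\bar\psi(y).$$
Together with (5.1) and (5.2), this yields
$$V^i(T,T',\pi)\le q\big(\Pi(T')/K+4\mu\eta\big)(T+4/\mu).$$
If $T+T'\le1+\delta$, then $\Pi(T')(T+4/\mu)\le1$. Therefore
$$\limsup_{\eta\downarrow0}\ KW^i(\delta,\pi)/q\le1. \tag{5.3}$$

*Single deadline.* Now let $n\ge2$ be any integer and put $t_j=j/n$. For $1\le j<n$, let $b_j=1+e^{-\mu(1-t_{j+1})}$. During $[t_{j-1},t_j]$ the trader enters as soon as $Y\ge b_j$.

Let $\rho$ be the first time that $Y\ge1$, and let $\tau_j$ be the first time from $t_{j-1}$ on that $Y\ge b_j$. The events
$$E_j=\{\rho>t_{j-1},\ \tau_j\le t_j\}$$
are disjoint, and on $E_j$ the reward is at least $g(1-t_j,b_j)$.

The supermartingale property and $\psi(1)\ge1$ give $\mathsf P_\pi(\rho\le1)\le q(1+4/\mu)$. By (5.2) and the strong Markov property, $\mathsf E_\pi[\ell_1-\ell_{\rho\wedge1}]=o(q)$ as $\eta\downarrow0$. On the event $\{\rho>t_{j-1}\}$ we have $\rho\le\tau_j$, and we apply optional sampling between $t_{j-1}$ and $\tau_j\wedge t_j$. With (5.1), this gives
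$$\psi(b_j)\mathsf P_\pi(E_j)+\frac{4q}\mu\ \ge\ \mathsf E_\pi[\bar\psi(Y_{\tau_j\wedge t_j});\ \rho>t_{j-1}]\ \ge\ \mathsf E_\pi[\ell_{\rho\wedge t_j}-\ell_{\rho\wedge t_{j-1}}]\ \ge\ \frac qn-o(q).$$
Summing the rewards and using (5.3), we find
$$\liminf_{\eta\downarrow0}\Lambda^i(\delta,\pi)\ge\Big(\frac1n-\frac4\mu\Big)\sum_{j=1}^{n-1}\frac{Kg(1-t_j,b_j)}{\psi(b_j)}.$$
By Lemma 3.1(b), the lower limit of the right side as $\mu\to\infty$ is at least $\frac1n\sum_{j=1}^{n-1}\Pi(1-t_{j+1})$. As $n\to\infty$, this sum tends to $\int_0^1\Pi(s)\,ds=\ln(1+1/d)$. Letting $d\downarrow\delta$ completes the proof. ∎
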